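# Maintaining Equilibria Exactly During Exploration in Sponsored Search Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an exploration scheme for generalized second-price auctions that learns the click-through rate of every ad in every slot and leaves the advertisers' equilibrium exactly intact. The ranking is unchanged, and every click on a winning ad is charged at its usual price. Wortman, Vorobeychik, Li and Langford obtained such a guarantee under strict preferences, for advertisers who adopt the search engine's estimates, and at an exploration rate that depends on private values. We remove all three restrictions. In particular, the guarantee covers advertisers who know their true click-through rates while the engine knows nothing about them. Asymptotically, the scheme attains every pattern of exploration available to a rank-based scheme that protects all equilibria at these prices, even one that is told the click-through rates. When advertisers hold priors over their click-through rates, one free impression per ad suffices for the same guarantee, and without free impressions no winner can be moved.

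## 1 Introduction

In a generalized second-price (GSP) auction, a search engine sorts ads by weighted bid and fills its slots in that order. For each click, a winner pays the smallest bid that would have kept its place [5, 15]. Bidding one's value is not generally optimal, so advertisers must find their way to an equilibrium.

The engine also needs to know the *click-through rate* (CTR) of each ad in each slot. Unless CTRs have special structure, it can learn them only by showing ads in slots they did not win. This changes what each rank is worth and may start a new round of bid adjustments. The engine can avoid the problem by showing random slates free of charge, but it then earns nothing on those queries.

Wortman, Vorobeychik, Li and Langford [16] asked whether the engine can explore while keeping its ranking, its prices and the current equilibrium. Their main theorem [16, Theorem 2] shows that their `k-swap` algorithm does so under three restrictions. Advertisers must use the engine's CTR estimates. Winners must strictly prefer their own slots to the alternatives that swapping favors. Finally, the swapping probabilities must lie below thresholds that depend on private values and vanish as an advertiser approaches indifference. For "omniscient" advertisers, who know their true CTRs, the authors regard exact preservation as out of reach and instead bound the gain from deviating.

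In this paper we show that none of these restrictions is needed if exploration reacts to clicks. To see why, suppose that each click on an ad in its own slot earns it one extra display, in a uniformly random slot and at the same price. If its CTRs are $c^1,\dots,c^K$, with average $\bar c$, then rank $j$ now yields $(1+\bar c)c^j$ clicks. The engine does not know the factor $1+\bar c$, but it is the same at every rank, so the advertiser's preferences are unchanged. This rule explores only as often as ads are clicked. Our algorithm keeps exact proportionality, in a phase of fixed finite length, while exploring at an asymptotically optimal rate.

Apart from [16], the closest work is that of Singh et al. [14], who rotate ads at GSP prices and analyze the new equilibria that result. Jeunen, Koepke and Wang [10] perturb the ranking scores and recompute prices, which preserves truthfulness for value maximizers. Our advertisers maximize profit. Pandey and Olston [13] study learning without incentives, and Li, Mahdian and McAfee [11] study how learning affects bids and revenue. Truthful learning mechanisms [1, 2, 3, 6, 7] design their own allocation and payment rules.

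Several of our tools have precedents. Immorlica et al. [9] use the waiting time for a click to build fraud-resistant CTR estimators. Babaioff, Kleinberg and Slivkins [1] and Dughmi et al. [4] obtain exact incentive guarantees from samples. Liu et al. [12] omit ads at random to shape click probabilities when CTRs are known. Our results go beyond this literature in three ways:

1. We maintain any given equilibrium exactly, strict or not, for all values and all advertiser estimates (Theorem 1).
2. We characterize the display frequencies compatible with such a guarantee and attain all of them asymptotically. The only constraint is that no winner gains clicks (Theorems 2 and 3).
3. We show that exploration must be triggered by clicks, and that advertisers with priors require free impressions, of which one per ad is enough (Theorems 4 and 6).

## 2 Notation and Definitions

There are $N$ advertisers and $K$ slots, with $N>K\ge2$. Advertiser $i$ has a value $v_i\ge0$ per click, a bid $b_i$ and a fixed weight $w_i>0$. When shown in slot $s$, its ad is clicked with probability $c_i^s$, independently of everything else. We call a CTR vector *admissible* if $1\ge c_i^1>\dots>c_i^K>0$. We put $c_i^s=0$ for $s>K$ and $S_i=\sum_s c_i^s$. CTRs need not factor into ad and slot effects.

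Advertiser $i$ evaluates bids using its own estimate $\tilde c_i$, and is *omniscient* if $\tilde c_i=c_i$. True CTRs and advertiser estimates are admissible. The engine knows none of $v$, $c$ and $\tilde c$.

Ads are ranked by $w_ib_i$, with a fixed tie-breaking order, and we index them by their current rank. Ads of rank at most $K$ are *winners* and the rest are *losers*. Slot $j$ is the *home* of the winner of rank $j$. The price of rank $j$ is $p_i^j=w_{j+1}b_{j+1}/w_i$ for $j\le K$. For $j>K$ we put $p_i^j=0$, as in the incentive constraints of [16, Lemma 2].

**Definition 1.** *The bids form a* symmetric Nash equilibrium (SNE) *if, for every advertiser $i$ and rank $j$,*
$$\tilde c_i^i(v_i-p_i^i)\ \ge\ \tilde c_i^j(v_i-p_i^j).\tag{1}$$

A pure Nash equilibrium is defined by the same inequalities, taken over the ranks that $i$ can reach by changing its bid and with the prices it would then pay.

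**Definition 2.** *A* scheme *reads the bids at the start of a phase of $Q$ queries. On each query it shows a* slate*, that is, a partial matching of ads to slots. The slate is a randomized function of the ranking and of the earlier slates and clicks. Each ad pays the price of its rank for every click, in whichever slot the click occurs.*

Let $X_i^j$ be the expected number of clicks that $i$ receives in the phase if it takes rank $j$ and the other ads keep their relative order. Thus $X_i^j/Q$ is the effective CTR of [16]. Let $\tilde X_i^j$ be the same quantity as computed by $i$, using $\tilde c_i$ and any beliefs about the other ads' CTRs. A scheme *maintains* an equilibrium if the defining inequalities remain true with $\tilde X_i^j$ in place of $\tilde c_i^j$.

As in [16], weights and estimates stay fixed during a phase, and advertisers maximize their expected profit in that phase. Two features differ from `k-swap`: a changed bid takes effect only in the next phase, and a slot may be left empty. We return to both in Section 6.

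## 3 An Algorithm for Click-Triggered Exploration

The algorithm, `ledger-swap`, keeps a balance $B_i$ of home displays owed to each winner $i$. A winner is initially owed $\lambda_iQ$ displays. The parameter $\lambda_i\in(0,1)$ is the share of that advertiser's usual payment that the engine wants to keep. Clicks received during exploration are debited from the balance, and the remainder is paid out at the end.

At rank $j$, one click is worth $1/c_i^j$ home displays. This number is unknown and has no unbiased estimator from a bounded sample. We work around this with a *gate*, which consists of $m$ queries on which all winners are shown at home. Winner $i$ *passes* the gate if it is clicked at least once. We let $T_i\in\{1,\dots,m\}$ be the index of its first click, or $m$ if it fails. Then
$$\Pr[i\text{ passes}]=1-(1-c_i^j)^m=c_i^j\sum_{t=0}^{m-1}(1-c_i^j)^t=c_i^j\,E[T_i].\tag{2}$$
This is an instance of Wald's identity. It says that a click granted only on passing is worth exactly $E[T_i]$ home displays.

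The debit must be made even when the ad fails and there are no exploration clicks to count. In that case we use an unbiased substitute, computed from *probes* taken at the start of the phase, and then stop exploring. Stopping ensures that the probes never influence the exploration, so they are still unbiased when they are needed.

Slates are proposed, $L$ at a time, by a *planner*. This can be any randomized rule that sees the ordered list of winners and the earlier slates and clicks, other than the probes. It does not see the order of the losers. Each ad also has integer *allowances* $F_i^s\ge0$: if ad $i$ is a loser, it is shown in slot $s$ at most $F_i^s$ times.

We assume throughout that $m,L\ge1$ and $m\le\lambda_iQ\le Q-N-mK$ for all $i$. We write $R$ for the number of queries currently left in the phase.

**Algorithm 1** The `ledger-swap` algorithm.

```
Input: Q, m, L, shares λ_i, allowances F_i^s, a planner

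{Opening}
Run a gate
Show the K cyclic shifts of the home slate, omitting winners that failed
for each winner i do
  z_i^s ← 1 if i was clicked in slot s on these K probes, else 0
  B_i ← λ_i Q − m
  D_i ← (m − T_i) Σ_s z_i^s

{Exploration; each iteration is called a block}
while no winner has failed a gate, and
      m(1 + KL) ≤ B_i ≤ R − L − mK for every winner i do
  Get L slates from the planner
  a_i^s ← the number of these slates that put ad i in slot s
  Run a gate, obtaining new values T_i
  Show the L slates, omitting winners that failed this gate
      and displays of losers that would exceed an allowance
  for each winner i do
    if i passed then Y_i ← the clicks of i on these L queries
    else             Y_i ← Σ_s a_i^s z_i^s
    B_i ← B_i − m − T_i Y_i
end while

{Settlement}
θ_i ← (B_i + D_i)/R for each winner i
On each remaining query, show each winner i at home with probability θ_i
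```

## 4 Maintaining Equilibrium for Arbitrary Estimates

Our main result holds for every planner and involves no error term.

**Theorem 1.** *The algorithm `ledger-swap` is a scheme with the following properties.*

*(a) For all CTRs, every ranking and every advertiser $i$,*
$$X_i^j=\Lambda_i\,c_i^j\quad\text{for all }j\le K,\qquad\text{where }\Lambda_i=\lambda_iQ+mS_i .$$
*For $j>K$, the quantity $X_i^j$ does not depend on $j$ and is at most $\sum_sF_i^sc_i^s$.*

*(b) For all values and advertiser estimates, the algorithm maintains every SNE and every pure Nash equilibrium in which each winner $i$ satisfies*
$$v_i\sum_sF_i^s\tilde c_i^s\ \le\ \lambda_iQ\,\tilde c_i^i(v_i-p_i^i).\tag{3}$$
*In particular, if the current winners have zero allowances, then the current equilibrium is maintained with no further hypothesis, whatever the allowances of the losers.*

Condition (3) says that a winner should not want to drop out in order to collect a loser's free displays. It corresponds to the second of the three bounds in [16, Theorem 2]. The third bound there, which requires strict preferences between slots, has no counterpart here.

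An allowance applies only while an ad is losing. Giving the current winners zero allowances therefore restricts no exploration at the current bids, and it requires no knowledge of values or CTRs. The engine may instead prefer to treat all ads alike. If $v_i>p_i^i$ for every winner, a common allowance $\lfloor fQ\rfloor$ satisfies (3) for all small enough $f>0$.

The proof is in Appendix A. We first show that the balances can always be paid, then that exploration does not change the expected total of clicks received and clicks owed, and finally that no type of deviation is profitable.

*Example 1.* Take the auction of [16, Example 1] and lower the top value from 10 to 8. There are three ads with equal weights and CTRs $(0.2,0.1)$, and $v=b=(8,5,2)$. This is an SNE in which advertiser 1 would earn $0.6$ in either slot.

Adjacent swapping with $r_1=r_2=r$ gives the two ranks effective CTRs $0.2-0.1r$ and $0.1$, so every $r>0$ breaks the equilibrium.

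Now run `ledger-swap` with $\lambda_i=0.9$, zero allowances for ads 1 and 2, and no limit for ad 3. The equilibrium is maintained. By Theorem 2 below, the display frequencies of the three ads in the two slots can be made to converge to
$$(0.8,\,0.2),\qquad(0.1,\,0.7),\qquad(0.1,\,0.1).$$
In the limit, every ad appears in every slot on at least a tenth of the queries, no slot is empty, and revenue falls by 10%. Free uniformly random slates would cost 30% of revenue for the same coverage. □

## 5 Learning Bounds

Let $n_i^s$ be the number of times ad $i$ is shown in slot $s$. Call a nonnegative $N\times K$ matrix $\pi$ *substochastic* if all its row and column sums are at most 1. Fix the shares $\lambda_i$, fix numbers $f_i^s\in[0,1]$, and let $F_i^s=\lfloor f_i^sQ\rfloor$. Define
$$P_\lambda(c)=\Big\{\pi\text{ substochastic}:\ \sum_s\pi_i^sc_i^s=\lambda_ic_i^i\ \text{ for }i\le K,\quad \pi_i^s\le f_i^s\ \text{ for }i>K\Big\}.$$
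This set contains the expected frequencies of every scheme that respects the allowances and gives each winner a share $\lambda_i$ of its usual clicks. That includes schemes that know $c$ and ignore incentives. Our algorithm competes with the best of them.

**Theorem 2.** *Let $\Phi$ be a function of $N\times K$ matrices that is 1-Lipschitz in the maximum norm. Set $m=\lceil\ln^2Q\rceil$ and $L=\lceil Q^{1/3}\rceil$. There is a planner, not depending on $c$, such that with probability $1-O(1/Q)$,*
$$\Phi(n/Q)\ \ge\ \max_{\pi\in P_\lambda(c)}\Phi(\pi)-O\big(Q^{-1/3}\ln^3Q\big).$$
*The implied constants depend only on $N$, $K$, $c$ and $\lambda$.*

The proof is in Appendix B. Taking $\Phi(\pi)=-\|\pi-\pi^*\|_\infty$ tracks any target $\pi^*\in P_\lambda(c)$. Taking $\Phi(\pi)=\min_{i,s}\pi_i^s$ attains the best uniform exploration rate $\rho^*$.

For an explicit bound, suppose that all $\lambda_i$ equal $\lambda$ and the losers' allowances are unlimited. Then
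$$\rho^*\ \ge\ \rho:=\min\Big\{\frac{1-\lambda}{N-1},\ \lambda\min_{i\le K}\frac{c_i^i}{S_i}\Big\}.$$
To see this, put $\rho$ in every entry and add $\lambda-\rho S_i/c_i^i\in[0,\lambda-\rho]$ to entry $(i,i)$ for each winner $i$. The resulting matrix lies in $P_\lambda(c)$. This rate does not involve values or bids, and it does not shrink when all CTRs are scaled down.

The successive displays of ad $i$ in slot $s$ give independent Bernoulli outcomes. Apply Hoeffding's inequality [8] with a union bound over $i$, $s$ and the possible sample sizes. With probability at least $1-\delta$, every empirical CTR with $n_i^s\ge1$ is then within $\sqrt{\ln(2NKQ/\delta)/(2n_i^s)}$ of the truth. All $NK$ rates are therefore learned with error $O\big(\sqrt{\ln(NKQ/\delta)/(\rho^*Q)}\big)$, with probability $1-\delta-O(1/Q)$.

## 6 Limits on Exploration with "Omniscient" Advertisers

Call a scheme *neutral at $c$* if, for all values and every SNE of omniscient advertisers with CTRs $c$, no winner prefers another winning rank under the scheme. The scheme may be designed with knowledge of $c$, but it is fixed before the values and bids. By Theorem 1, `ledger-swap` is neutral at every admissible $c$.

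**Theorem 3.** *Fix admissible CTRs $c$.*

*(a) A scheme is neutral at $c$ if and only if, for every ranking and every $i$, the ratio $X_i^j/c_i^j$ is the same for all $j\le K$. In that case $X_i^i\le Qc_i^i$ for every winner $i$.*

*(b) If no winner prefers a losing rank, for all values and every SNE of omniscient advertisers, then the scheme never displays a loser.*

The proof is in Appendix C. Part (b) shows that a scheme which explores losers needs either a margin condition such as (3) or a rule that distinguishes the current winners. Part (a) identifies exactly how much exploration is possible.

**Corollary 1.** *Fix $c$ and a ranking. The closure of the set of matrices $E[n]/Q$, over all $Q$ and all schemes neutral at $c$, is*
$$P(c)=\Big\{\pi\text{ substochastic}:\ \sum_s\pi_i^sc_i^s\le c_i^i\ \text{ for all }i\le K\Big\}.$$
*Every point of $P(c)$ is a limit of the frequencies of instances of `ledger-swap` that maintain every equilibrium with this ranking, for all values and estimates.*

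*Proof.* The matrix $E[n]/Q$ is substochastic and $X_i^i=\sum_sE[n_i^s]c_i^s$, so Theorem 3(a) gives one inclusion.

Conversely, let $\pi\in P(c)$. Mix it with an arbitrarily small amount of the matrix that shows each winner at home half the time. We may then assume that $\lambda_i:=\sum_s\pi_i^sc_i^s/c_i^i$ lies in $(0,1)$ for each winner. Take $f_i^s=0$ for winners and $f_i^s=1$ for losers. Apply Theorem 1, and apply Theorem 2 with target $\pi$. □

A scheme tuned to the slack in one known equilibrium, as in [16, Theorem 2], can sometimes leave $P(c)$. The corollary shows that doing so breaks some other equilibrium.

Theorem 3 also explains the empty slots. Suppose all ads have the same CTR vector, and a neutral scheme always fills all slots with winners. The total number of expected clicks then forces $X_i^i=Qc_i^i$ for every winner. So ad 1 never leaves slot 1, hence ad 2 never leaves slot 2, and so on. Exploration therefore requires giving some displays to losers or leaving them empty.

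The next result shows that a scheme which does not know $c$ must wait for clicks.

**Theorem 4.** *Suppose a single scheme is neutral at every $c$ in a set of positive Lebesgue measure. Then, almost surely, it does not show a winner away from home before that winner has been clicked at home.*

*Proof.* The probability of a history is a product of the scheme's choice probabilities, which do not depend on $c$, and of factors $c_k^s$ or $1-c_k^s$. Hence $X_i^j$ is a polynomial in $c$, which gives the expected number of clicks on the whole cube $[0,1]^{N\times K}$.

Fix distinct $j,k\le K$. By Theorem 3(a), the identity $X_i^jc_i^k=X_i^kc_i^j$ holds on a set of positive measure, and therefore everywhere. At the point where $c_i^j=0$ and all other entries are $1/2$, it gives $X_i^j=0$.

Suppose the scheme could show ad $i$, at rank $j$, away from home with no earlier home click. That history would have positive probability at this point, and so $X_i^j>0$, a contradiction. □

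So a scheme that moves winners without looking at clicks, as `k-swap` does, fails to be neutral at almost every $c$. The theorem also bounds the probability that winner $i$ is ever moved by $Qc_i^i$. Exploring at a constant rate therefore requires phases of length $\Omega(1/c_i^i)$.

## 7 Revenue During Exploration

Wortman et al. [16, Theorem 6] bound the revenue loss in terms of the error in the engine's estimates, assuming that bids do not move. Here the engine can fix its maximum relative loss in advance.

**Theorem 5.** *The expected revenue of `ledger-swap` per query is $\sum_{i\le K}(\lambda_i+mS_i/Q)\,c_i^ip_i^i$. For all CTRs and planners, this is at least $\min_i\lambda_i$ times the revenue of GSP at the same bids.*

*Proof.* By Theorem 1(a), winner $i$ receives $\Lambda_ic_i^i$ clicks in expectation, and it pays $p_i^i$ for each. □

## 8 Advertisers with Priors

So far each advertiser has treated its estimate as correct. Suppose instead that it averages its profit over a prior on admissible CTRs. Under GSP only the prior mean $\tilde c_i$ matters. Under `ledger-swap`, the small term $mS_i$ in $\Lambda_i$ may be correlated with $c_i^j$, which can break a tie.

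To remove that term, replace the opening by a *free opening* of $N$ queries. On the $i$th query, show ad $i$ alone, free of charge, in a uniformly random slot. This display does not count against any allowance. Set $z_i^s=K$ if the ad was clicked in slot $s$, and $z_i^s=0$ otherwise. Start each winner with $B_i=\lambda_iQ$ and $D_i=0$.

**Theorem 6.**

*(a) With the free opening, the expected number of charged clicks at rank $j\le K$ is exactly $\lambda_iQc_i^j$. Theorem 1(b) then holds for arbitrary priors, with $\tilde c_i$ the prior mean, and Theorem 2 is unchanged. If all allowances are zero, the auction has the same Bayes–Nash equilibria as GSP for every joint distribution of integrable values, CTRs and private signals.*

*(b) Consider a scheme as in Definition 2, so that all clicks on winners are charged. Suppose no winner prefers another winning rank at any SNE, for any values and any common prior with at most two support points. Then the scheme never shows a winner away from home.*

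The proof is in Appendix D.

## 9 Continuous Context Information

Suppose each query has a context $x$, drawn independently from a fixed distribution. CTRs and weights depend on $x$, but bids do not. The GSP payoff per query is
$$U_i(b)=E_x\big[c_i(x,b)\,(v_i-p_i(x,b))\big],$$
where $c_i(x,b)$ and $p_i(x,b)$ are the click probability and price of ad $i$. In this setting [16, Theorem 11] bounds an omniscient advertiser's gain from deviating. The simple rule from the introduction makes that gain zero.

Group the queries in pairs, and run GSP on the first query of each pair. With probability $1-r$, run GSP on the second as well. Otherwise, show only the ads that were just clicked, with their slots shifted cyclically by a uniform element of $\{0,\dots,K-1\}$. Charge each ad the per-click price it had on the first query.

**Theorem 7.** *Let $\bar c_i=E_x\big[\frac1K\sum_sc_i^s(x)\big]$. For every bid profile $b$, the expected payoff of advertiser $i$ from a pair is $(2-r+r\bar c_i)\,U_i(b)$. Hence, for every $r\in[0,1]$, the equilibria of omniscient advertisers are exactly those of GSP.*

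*Proof.* The GSP queries contribute $(2-r)U_i(b)$. Suppose the second query is used for exploration, and condition on the first context $x$ and on ad $i$ having been clicked. Its new slot is uniform and the new context is independent. So it is clicked again with probability $\bar c_i$, and then gains $v_i-p_i(x,b)$. Averaging gives a contribution of $r\bar c_iU_i(b)$. The total factor is positive and does not depend on $b$. □

This rule explores an ad at a rate proportional to its click probability, so it does not reach ads that never win. We make no optimality claim for it.

## 10 Conclusion

A search engine can learn all CTRs at its usual prices without disturbing the current equilibrium, even if some advertisers are indifferent between slots and all of them know more than the engine does. Asymptotically, the only limit on such exploration is that no winner may gain clicks.

Two questions remain open. One is the optimal exploration rate with continuous contexts. The other is whether that rate can be attained with exact incentives when an ad's CTR depends on the other ads in the slate.

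## Appendix

## A Proof of Theorem 1

### Feasibility of the Settlement

**Lemma 1.** *The algorithm uses exactly $Q$ queries, and $\theta_i\in[0,1]$ for every winner $i$ on every history.*

*Proof.* We claim that $0\le B_i\le R-mK$ whenever the loop condition is tested. After the opening, $B_i=\lambda_iQ-m$ and $R=Q-m-K$, so the claim follows from $m\le\lambda_iQ\le Q-N-mK$.

If a block is started, the loop condition gives $R\ge m+L$, so the block fits in the phase. Since $0\le T_iY_i\le mKL$, the new balance is at least $B_i-m(1+KL)\ge0$. It is also at most $B_i-m\le(R-m-L)-mK$. This proves the claim.

At settlement, therefore, $R\ge mK>0$. Since $0\le D_i\le mK$, we have $0\le B_i+D_i\le R$. □

### Expected Clicks of a Winner

Fix an ad $i$ at rank $j\le K$ and write $x=c_i^j$. After the opening and after each block, define
$$W=(\text{clicks received by }i\text{ so far})+x\,(B_i+D_i).$$

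**Lemma 2.** *After the opening, $E[W]=x(\lambda_iQ+mS_i)$.*

*Proof.* The gate gives $mx$ clicks in expectation. Given any gate outcome in which $i$ passes, the probes give $S_i$ clicks in expectation. By (2), they contribute $xE[T_i]S_i$ overall. Since $m-T_i=0$ when $i$ fails, we also have $E[D_i]=(m-E[T_i])S_i$. Therefore
$$E[W]=mx+xE[T_i]S_i+x(\lambda_iQ-m)+x(m-E[T_i])S_i=x(\lambda_iQ+mS_i).\qquad\square$$

**Lemma 3.** *For every $t$, the change in $W$ during block $t$ has expectation zero, where the change is zero if that block is not run.*

*Proof.* No block is run unless all winners pass the opening gate, so condition on an opening gate in which they do.

We first show that the probes are independent of all slates and clicks in the loop, and of the number of blocks. The planner does not see the probes, and the loop never reads $D_i$. A probe enters a balance only at the end of a block in which some winner has failed, and the loop then stops whatever the balances are. Thus no slate in the loop and no decision to continue depends on the probes. Independence follows because the probes are taken on separate queries.

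Now suppose block $t$ is run. Condition on the earlier blocks and on the planner's $t$th proposal, but not on the probes. Let $G=\sum_sa_i^sc_i^s$.

If we also condition on the block's gate, then $Y_i$ has mean $G$ whether or not $i$ passes. If it passes, its displays are made as proposed. If it fails, the independence just shown gives each $z_i^s$ conditional mean $c_i^s$. Hence $E[T_iY_i]=E[T_i]\,G$, and the expected decrease in $xB_i$ is
$$xm+xE[T_i]\,G.$$
The expected number of clicks that $i$ receives in the block is $xm+\Pr[i\text{ passes}]\,G$. By (2), the two quantities are equal. □

Given the history before settlement, the settlement yields $R\theta_ix=x(B_i+D_i)$ clicks in expectation. So $X_i^j$ is the expected value of $W$ when the loop ends. There are at most $Q$ blocks, so Lemmas 2 and 3 give $X_i^j=\Lambda_ic_i^j$.

If $i$ takes a rank $j>K$, the ordered list of winners does not depend on $j$. The algorithm uses nothing else from the ranking, so $X_i^j$ does not depend on $j$. The ad is shown in slot $s$ at most $F_i^s$ times, and each display is clicked with conditional probability $c_i^s$. This completes part (a).

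### Incentives to Change Rank

Apply part (a) with the CTRs that advertiser $i$ believes in. Its payoff at any winning rank is its GSP payoff multiplied by
$$\tilde\Lambda_i=\lambda_iQ+m\sum_s\tilde c_i^s\ \ge\ \lambda_iQ>0.$$
Its payoff at every losing rank is one and the same number, which lies between $0$ and $v_i\sum_sF_i^s\tilde c_i^s$. There are four kinds of deviation.

- *A winner moves to another winning rank.* Both sides of the equilibrium inequality are multiplied by $\tilde\Lambda_i$.
- *A winner moves to a losing rank.* This is unprofitable by (3).
- *A loser moves to a winning rank.* Its GSP payoff there is at most zero by the equilibrium inequality. So is its new payoff, while its current payoff is nonnegative.
- *A loser moves to another losing rank.* Its payoff does not change.

These arguments apply with the prices of either equilibrium notion. Finally, every winner has $v_i\ge p_i^i$ in equilibrium, so zero allowances satisfy (3). □

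## B Proof of Theorem 2

We use two standard facts. By Hoeffding's inequality [8], a sum of $t$ independent variables in $[0,a]$ differs from its mean by more than $u$ with probability at most $2\exp(-2u^2/(ta^2))$. By the Birkhoff–von Neumann theorem, every substochastic matrix is a convex combination of partial matchings.

Put $\eta=Q^{-1/3}\ln^3Q$ and take $Q$ large. Note that $m=O(\eta L)$ and $mL^2=O(\eta Q)$.

### The Planner

In the first $L$ blocks, called *pilot* blocks, each proposed slate is an independent uniform cyclic shift of the home slate. For each winner $i$, let $\hat c_i^s$ be $K/L^2$ times its number of clicks in slot $s$ on these $L^2$ slates, truncated at 1.

The set $P_\lambda(\hat c)$ is compact and contains the matrix with entries $\lambda_i$ at $(i,i)$ and zeros elsewhere. The planner chooses a maximizer $\hat\pi$ of $\Phi$ on this set. In all later blocks, called *main* blocks, it proposes independent slates from a fixed distribution with mean $\hat\pi$.

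### Concentration

Consider an auxiliary process that runs the opening, $L$ pilot blocks and $\lceil Q/L\rceil$ main blocks regardless of the loop condition. It never omits a winner, and it always takes $Y_i$ to be the actual click count. Couple it with the algorithm by using the same proposals and click outcomes. If no gate is failed, the algorithm's loop is an initial segment of this process.

With probability $1-O(1/Q)$, the auxiliary process has all three of the following properties.

1. *No gate is failed.* There are $O(Q)$ gates, and winner $i$ fails each with probability at most $e^{-mc_i^i}$.
2. *For all winners $i$ and slots $s$, $|\hat c_i^s-c_i^s|\le\eta$.* Each such bound fails with probability at most $2\exp(-2L^2\eta^2/K^2)$.
3. *For every $t\le\lceil Q/L\rceil$, the sums over the first $t$ main blocks of each count $a_i^s$ and each debit $m+T_iY_i$ are within $\eta Q$ of their means given $\hat\pi$.* Given $\hat\pi$, the summands of each sum are independent and lie in $[0,2mL]$. Since $tm^2L^2=O(Q^{4/3}\ln^4Q)$ and $\eta^2Q^2=Q^{4/3}\ln^6Q$, each bound fails with probability $\exp(-\Omega(\ln^2Q))$.

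Assume these properties from now on.

### Duration of the Loop

By property 2 and $\hat\pi\in P_\lambda(\hat c)$, we have $\sum_s\hat\pi_i^sc_i^s=\lambda_ic_i^i+O(\eta)$ for each winner. The mean debit of a main block is therefore
$$m+\frac{1-(1-c_i^i)^m}{c_i^i}\,L\sum_s\hat\pi_i^sc_i^s=\lambda_iL+O(\eta L).$$
The opening and the pilot blocks use $O(\eta Q)$ queries and cause debits of $O(\eta Q)$. The gates of the main blocks use another $O(\eta Q)$ queries. So after $t$ main blocks, and throughout the pilot with $t=0$,
$$B_i=\lambda_i(Q-tL)+O(\eta Q),\qquad R-B_i=(1-\lambda_i)(Q-tL)+O(\eta Q).$$

The loop condition requires these two quantities to be at least $m(1+KL)$ and $L+mK$, and both thresholds are $O(\eta Q)$. Since $0<\lambda_i<1$, there is a constant $C$ such that the loop continues whenever $tL\le(1-C\eta)Q$.

Hence all but $O(\eta Q)$ queries show slates from main blocks. By property 3, these slates propose ad $i$ for slot $s$ a total of $\hat\pi_i^sQ+O(\eta Q)$ times. For a loser, truncating at $F_i^s\ge\hat\pi_i^sQ-1$ preserves this estimate. Thus
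$$\|n/Q-\hat\pi\|_\infty=O(\eta).\tag{4}$$

### Comparison with the Optimum

Let $\pi$ maximize $\Phi$ on $P_\lambda(c)$. For $\beta\in[0,1]$, form $\pi'$ from $(1-\beta)\pi$ by adding to each entry $(i,i)$, $i\le K$, the amount
$$d_i=\lambda_i-(1-\beta)\frac{\sum_s\pi_i^s\hat c_i^s}{\hat c_i^i}=\beta\lambda_i+O(\eta).$$
The error term is uniform in $\beta$. Taking $\beta=C'\eta$ for a large enough constant $C'$ gives $0\le d_i\le\beta$.

Then $\pi'$ is substochastic, respects the losers' caps, and satisfies $\sum_s\pi_i'^s\hat c_i^s=\lambda_i\hat c_i^i$ for each winner. So $\pi'\in P_\lambda(\hat c)$, and
$$\Phi(\hat\pi)\ \ge\ \Phi(\pi')\ \ge\ \Phi(\pi)-O(\eta).$$
Together with (4), this proves the theorem. □

## C Proof of Theorem 3

**Part (a).** If the ratios agree, every comparison between winning ranks is multiplied by a nonnegative constant, so the scheme is neutral.

For the converse, fix a ranking, a rank $j<K$, and an ad $i\in\{j,j+1\}$. We construct an SNE with this ranking in which $i$ is indifferent between ranks $j$ and $j+1$.

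For large $M$, set $w_kb_k=M^{-k}$ for all $k$. Set $v_k=b_k$ for $k\ne i$, and
$$v_i=\frac{c_i^jp_i^j-c_i^{j+1}p_i^{j+1}}{c_i^j-c_i^{j+1}}.$$
Then $v_i>p_i^j$, and $v_i/p_i^j$ stays bounded as $M\to\infty$. If $i=j$, lower $b_i$ to $v_i$. This changes neither the ranking nor $p_i^j$ and $p_i^{j+1}$, and it ensures that nobody bids above value.

For an ad $k\ne i$, every slot above its rank costs at least $v_k$, and every other slot costs at most $v_k/M$. CTRs are strictly decreasing, so its own rank is optimal for large $M$.

For ad $i$, every slot above $j$ costs at least $v_i$, and every slot below $j$ costs at most $v_i/M$. For large $M$, rank $j+1$ is thus the best rank other than $j$. By the choice of $v_i$,
$$c_i^j(v_i-p_i^j)=c_i^{j+1}(v_i-p_i^{j+1})>0.$$
So the bids form an SNE.

Divide the neutrality inequality between ranks $j$ and $j+1$ by this common payoff. When the ad holds rank $j$, we obtain $X_i^j/c_i^j\ge X_i^{j+1}/c_i^{j+1}$. When the same ad holds rank $j+1$ and the others are in the same relative order, we obtain the reverse inequality. All $K$ ratios are therefore equal. Their common value is $X_i^1/c_i^1$, which is at most $Q$ because no query gives the ad a click probability above $c_i^1$.

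**Part (b).** Fix a ranking. Set $w_kb_k=M^{-k}$ and $v_k=b_k$ for $k\ne K$, and set $v_K=b_K=(1+\epsilon)p_K^K$ for small $\epsilon>0$. The ads $k\ne K$ satisfy (1) as before. Ad $K$ has a positive payoff, and every higher slot costs at least its value. So this is an SNE.

For $j>K$, the hypothesis gives
$$X_K^jv_K\ \le\ X_K^K(v_K-p_K^K)\ \le\ Q\epsilon v_K.$$
Letting $\epsilon\to0$ shows that $X_K^j=0$. Every loser in every ranking arises by moving the ad of rank $K$ down in some ranking. Since all CTRs are positive, no loser is ever displayed. □

## D Proof of Theorem 6

**Part (a).** After the free opening, $0\le B_i=\lambda_iQ\le R-mK$, and we still have $Y_i\le KL$. So Lemma 1 holds. The probes satisfy $E[z_i^s]=c_i^s$ and are independent of the loop for the same reason as before, so Lemma 3 holds. If $W$ counts only charged clicks, its initial value is $\lambda_iQc_i^j$, and this is the expected number of charged clicks.

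The free opening adds $v_iS_i/K$ to the advertiser's expected payoff at every rank. After this term is removed, the payoff at a winning rank is $\lambda_iQ$ times the GSP payoff. At a losing rank it is independent of the rank and lies between $0$ and $v_i\sum_sF_i^sc_i^s$. Both statements survive averaging over a prior, so the four cases of Appendix A apply. Appendix B is unaffected, because the new opening also uses $O(\eta Q)$ queries.

With zero allowances, the payoff at every $(b,v,c)$ equals the constant $\lambda_iQ$ times the GSP payoff, plus a term that does not depend on any bid. Best responses are then the same as in GSP under every information structure.

**Part (b).** Fix an ad $i$ and the order of the others. Priors with one support point and Theorem 3(a) give $X_i^j(c)=\Lambda(c)\,c_i^j$ for all $j\le K$ and all admissible $c$.

Now take the uniform prior on two admissible matrices $c$ and $c'$. The argument of Appendix C applies with CTRs and expected clicks replaced by their prior means. It shows that
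$$\Lambda(c)\,c_i+\Lambda(c')\,c_i'=\mu\,(c_i+c_i')$$
for some scalar $\mu$. If $c_i$ and $c_i'$ are linearly independent, then $\Lambda(c)=\Lambda(c')$. Since $K\ge2$, for any two admissible vectors there is a third that is proportional to neither. So $\Lambda$ is constant. As in the proof of Theorem 4, $X_i^j=\Lambda c_i^j$ is then a polynomial identity on the whole cube.

Put $i$ at rank $j$. Set the other ads' CTRs to $1/2$, set $c_i^j=1/(2Q)$, and set $c_i^s=y$ for all $s\ne j$. By the identity, the ad's expected number of clicks is the same for $y=0$ and $y=1$.

Couple these two runs so that they agree until the scheme first chooses to show $i$ away from home. Let $q$ be the probability that this happens. From that query onward, the ad receives at least one click if $y=1$. It receives at most $Q\cdot\frac1{2Q}=\frac12$ clicks in expectation if $y=0$. The two expected totals therefore differ by at least $q/2$, so $q=0$.

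Until $i$ is first moved, every click probability in these runs lies strictly between 0 and 1. Any history that could lead to such a move under some CTRs would therefore have positive probability here. Hence the scheme never shows $i$ away from home. □
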